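\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{\arabic{section}.\arabic{lemma}}
\newtheorem*{suff}{Sharp Sufficiency Theorem}
\newtheorem*{nec}{Necessity Theorem}
\newtheorem*{fin}{Finite-Time Positivity Theorem}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1:}\ }

\title{\LARGE\bf A Short Proof of the Exact Positivity Threshold\\
for a Delay Equation Arising in Trading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the linear equation with a one-step delay that Hsieh, Barmish
and Gubner use to model an account trading a single risky asset. The
equation has a constant gain $\alpha\ge0$ and two equal positive initial
values. Its returns vary arbitrarily in $[v_{\min},v_{\max}]$, where
$-1<v_{\min}<0<v_{\max}<\infty$. Those authors gave explicit thresholds
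$\alpha_-<\alpha_+$ such that the account stays positive along every
return sequence if $\alpha<\alpha_-$, and fails to do so along some
sequence if $\alpha>\alpha_+$. They conjectured that positivity also holds
in between. We give short, self-contained proofs of both theorems, without
eigenvalues or closed-form solutions. Necessity follows by taking one
infimum, and sufficiency by a one-step induction. The induction works for
every $\alpha\le\alpha_+$, so it proves the conjecture as well.
\end{abstract}

\section{Introduction}

Feedback models of trading raise a basic question: how large a share of the
account can be invested without any risk of bankruptcy? Hsieh, Barmish and
Gubner~\cite{HBG} studied this question for a frictionless market in which
each order is filled one stage after it is placed. Their main results are a
Sufficiency Theorem and a Necessity Theorem, and they left the gains
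between the two as a conjecture. The purpose of this paper is to prove both
theorems more simply. The simpler argument also settles the conjecture, of
which we know no earlier proof.

The closest related work on sufficiency is the Self-Financing Lemma of the
same authors~\cite{HBG2}. It shows by induction that the investment stays
between zero and the account value exactly when the gain is at most the
lower threshold of~\cite{HBG}. We use its idea of propagating a bound on
the investment, but with a larger bound. We also borrow from~\cite{HBG} the
device of testing an affine expression at the two extreme returns. A
related induction for three-term recurrences whose coefficients have fixed
signs is \cite[Theorem~1.4]{PWW}.

On the side of necessity, passing to ratios of consecutive terms and
bounding their extreme values is a standard technique of oscillation
theory; see~\cite{EZ} and~\cite{GL}. The Necessity Theorem can also be
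deduced from the known positivity criterion for second-order recurrences
with constant coefficients; see~\cite{HHH} and
\cite[Corollary~3.3]{PWW}. We invoke none of these results. Our
contribution is to recognize the upper threshold of~\cite{HBG}, suitably
scaled, as the maximum of $s(1-s)$ over an interval, and to derive both
directions from that description.

\head{Problem Formulation}
The model is that of~\cite{HBG}. Throughout, we fix a gain $\alpha\ge0$,
an initial account value $X_0>0$, and bounds
\[
-1<v_{\min}<0<v_{\max}<\infty .
\]
Let $\mathcal V$ be the set of \emph{admissible paths}, that is, of return
sequences $v=\{v(k)\}_{k\ge0}$ with values in $[v_{\min},v_{\max}]$. The
account value $X(k)$ and the investment $u(k)$ start from $X(0)=X_0$ and
$u(0)=0$. For $k\ge0$ they obey
\begin{equation}\label{eq:model}
\begin{aligned}
X(k+1)&=X(k)+u(k)v(k),\\
u(k+1)&=\alpha(1+v(k))X(k).
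\end{aligned}
\end{equation}
Eliminating $u$ gives $X(0)=X(1)=X_0$ and, for $k\ge1$,
\begin{equation}\label{eq:delay}
X(k+1)=X(k)+\alpha(1+v(k-1))v(k)X(k-1).
\end{equation}
We write $X(v,k)$ when the path needs to be named.

\head{All-Time Positivity}
Following~\cite{HBG}, \emph{all-time positivity} means that $X(v,k)>0$ for
every $v\in\mathcal V$ and every $k\ge0$.

\head{Plan for the Remainder of the Paper}
Section~\ref{sec:main} states the two theorems, Section~\ref{sec:prelim}
states two lemmas, and Section~\ref{sec:proofs} proves all four.
Section~\ref{sec:finite} applies the same argument to a finite-horizon
question from~\cite{HBG}, and Section~\ref{sec:conclusion} concludes.

\section{Main Results}\label{sec:main}

The thresholds of~\cite{HBG} are $\alpha_-\doteq 1/(1+v_{\max})$ and
\[
\alpha_+\doteq
\begin{cases}
\dfrac{v_{\max}-v_{\min}}{|v_{\min}|(1+v_{\max})^2}
 &\text{if } v_{\max}>1+2v_{\min};\\[2.5ex]
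\dfrac{1}{4|v_{\min}|(1+v_{\min})}
 &\text{if } v_{\max}\le 1+2v_{\min}.
\end{cases}
\]
Since $\alpha_-<\alpha_+$ by Lemma~\ref{lem:threshold} below, our first
theorem contains both the Sufficiency Theorem of~\cite{HBG}, which covers
$0\le\alpha<\alpha_-$, and the All-Time Positivity Conjecture, which covers
$\alpha_-\le\alpha\le\alpha_+$.

\begin{suff}
If $0\le\alpha\le\alpha_+$, then $X(v,k)>0$ for every $v\in\mathcal V$ and
every $k\ge0$.
\end{suff}

\head{The Converse}
We use the \emph{distinguished path} $v^*$ of~\cite{HBG}, which has
$v^*(0)=v_{\max}$ and $v^*(k)=v_{\min}$ for all $k\ge1$.

\begin{nec}
If $\alpha>\alpha_+$, then $X(v^*,k)\le0$ for some $k$.
\end{nec}

Thus all-time positivity holds if and only if $\alpha\le\alpha_+$.

\section{Preliminary Technical Results}\label{sec:prelim}

Write $a\doteq|v_{\min}|$ and $b\doteq v_{\max}$, so that the returns lie
in $[-a,b]$, and put
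\[
p\doteq a(1-a)\alpha,\qquad \rho\doteq\frac{1-a}{1+b}\in(0,1).
\]
The first lemma merges the two branches of $\alpha_+$.

\begin{lemma}[Threshold as a Maximum]\label{lem:threshold}
We have
\[
a(1-a)\alpha_+=\max_{0\le s\le\rho}s(1-s),
\]
and the maximum is attained at $s=\min\{\rho,1/2\}$. Moreover,
$\alpha_-<\alpha_+$.
\end{lemma}

The second lemma tracks $au(k)$, the most that a long position can lose at
stage $k$.

\begin{lemma}[One-Step Bound]\label{lem:step}
Let $0<s\le\rho$ and $v\in\mathcal V$. If, for some $k\ge0$,
\begin{equation}\label{eq:inv}
X(k)>0\quad\text{and}\quad 0\le au(k)\le(1-s)X(k),
\end{equation}
then
\[
X(k+1)>0\quad\text{and}\quad 0\le au(k+1)\le\frac ps\,X(k+1).
\]
\end{lemma}

\section{Proofs of Preliminary and Main Results}\label{sec:proofs}

\head{Proof of Lemma~\ref{lem:threshold}}
The function $s(1-s)$ increases up to $s=1/2$ and then decreases, so its
maximum on $[0,\rho]$ is at $\min\{\rho,1/2\}$. The condition
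$v_{\max}>1+2v_{\min}$ says that $\rho<1/2$. When it holds, the maximum is
\[
\rho(1-\rho)=\frac{(1-a)(a+b)}{(1+b)^2},
\]
and otherwise it is $1/4$. In both cases this is $a(1-a)\alpha_+$.
Finally, $\rho<1-a$ gives
\[
a(1-a)\alpha_-=a\rho<(1-\rho)\rho\le a(1-a)\alpha_+ .\quad\square
\]

\head{Proof of Lemma~\ref{lem:step}}
We claim that, for all $w\in[-a,b]$,
\[
(1-a)\bigl(X(k)+u(k)w\bigr)\ge s(1+w)X(k).
\]
Both sides are affine in $w$, so it is enough to check the endpoints. At
$w=-a$, the claim is the hypothesis $au(k)\le(1-s)X(k)$. At $w=b$, it
follows from $u(k)\ge0$ and $1-a\ge s(1+b)$. Taking $w=v(k)$ gives
\[
(1-a)X(k+1)\ge s(1+v(k))X(k)>0 .
\]
Hence $X(k+1)>0$ and, by~\eqref{eq:model},
\[
0\le au(k+1)=a\alpha(1+v(k))X(k)\le\frac ps\,X(k+1).\quad\square
\]

\head{Proof of Sharp Sufficiency Theorem}
Take $s=\min\{\rho,1/2\}$. Since $\alpha\le\alpha_+$,
Lemma~\ref{lem:threshold} gives $p/s\le1-s$. Condition~\eqref{eq:inv}
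holds at $k=0$ because $u(0)=0$, and Lemma~\ref{lem:step} carries it from
each $k$ to $k+1$.\quad$\square$

\head{Proof of Necessity Theorem}
Suppose that $X(v^*,k)>0$ for all $k$. Define positive numbers
\[
r(0)\doteq\rho,\qquad
r(k)\doteq\frac{X(v^*,k+1)}{X(v^*,k)}\quad(k\ge1).
\]
Dividing~\eqref{eq:delay} by $X(v^*,k)$ gives
\begin{equation}\label{eq:ratio}
r(k)=1-\frac{p}{r(k-1)}\qquad(k\ge1).
\end{equation}
The value of $r(0)$ is chosen to make this true at $k=1$, where
$r(1)=1-a\alpha(1+b)=1-p/\rho$. Now let
$s\doteq\inf_{k\ge0}r(k)\in[0,\rho]$. For every $k\ge1$,
\[
p=r(k-1)\bigl(1-r(k)\bigr)\le r(k-1)(1-s).
\]
As $1-s>0$, taking the infimum over $k$ gives $p\le s(1-s)$. By
Lemma~\ref{lem:threshold}, $\alpha\le\alpha_+$.\quad$\square$

\head{Remarks on the Proofs}
The necessity proof in~\cite{HBG} first solves the recurrence in closed
form. It then treats complex, repeated and distinct real eigenvalues
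separately, and in the last case estimates the sign of the dominant
coefficient. The infimum above replaces all of these steps. It also yields
the strictly negative account value found in~\cite{HBG}: if the first
nonpositive value is $X(v^*,k)=0$, then $k\ge2$ and
$X(v^*,k+1)=-pX(v^*,k-1)<0$.

The sufficiency proof in~\cite{HBG} runs an induction over all paths at
once, alters an earlier return, and expands the recurrence a second time.
The proof in~\cite{HBG2} uses one induction for $u(k)\le X(k)$ and another
for the sign of $X(k)$. Both stop at $\alpha_-$. Here a single induction
along a fixed path reaches $\alpha_+$, endpoint included.

Condition~\eqref{eq:inv} also bounds the leverage. For
$\alpha\le\alpha_+$, it gives
\[
0\le\frac{u(k)}{X(k)}\le\frac{1-\min\{\rho,1/2\}}{a}.
\]
For example, take $v_{\min}=-0.3$ and $v_{\max}=0.2$, a case simulated
in~\cite{HBG}. Then $\rho=7/12$, all-time positivity holds exactly when
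$\alpha\le25/21$, and for such gains the leverage never exceeds $5/3$.

\section{Finite-Time Positivity}\label{sec:finite}

Simulations in~\cite{HBG} suggested that no admissible path causes
bankruptcy sooner than $v^*$. This follows from Lemma~\ref{lem:step} by
letting $s$ vary with time. It is not needed for the main results.

\begin{fin}
Let $\alpha\ge0$ and $N\ge1$. If $X(v^*,k)>0$ for all $k\le N$, then
$X(v,k)>0$ for all $v\in\mathcal V$ and all $k\le N$.
\end{fin}

\head{Proof}
By the Sharp Sufficiency Theorem, we may assume $\alpha>\alpha_+$. The
numbers $r(0),\dots,r(N-1)$ defined above are positive and
satisfy~\eqref{eq:ratio}. If $1\le k\le N-1$ and $r(k-1)\le\rho$, then
Lemma~\ref{lem:threshold} gives $p>r(k-1)(1-r(k-1))$, and so
$r(k)<r(k-1)$. Hence all these numbers lie in $(0,\rho]$.

Fix $v\in\mathcal V$. We show by induction that~\eqref{eq:inv} holds with
$s=r(k)$ for $0\le k\le N-1$. It holds at $k=0$. If it holds at $k<N-1$,
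it holds at $k+1$ by Lemma~\ref{lem:step}, because $p/r(k)=1-r(k+1)$. One
more use of the lemma, at $k=N-1$, gives $X(v,N)>0$.\quad$\square$

\section{Conclusion and Future Work}\label{sec:conclusion}

For one asset and a one-step delay, all-time positivity is equivalent to
the inequality $p\le s(1-s)$ for some $s\in(0,\rho]$. Such an $s$ gives a
bound on the investment that persists along every admissible path.
Conversely, the infimum of the ratios along a positive distinguished
solution satisfies the inequality. This proves the two theorems and the
conjecture of~\cite{HBG}.

We have not treated the portfolio problem proposed at the end
of~\cite{HBG}. There, some assets may rise while others fall, and it would
be interesting to know whether a sharp analogue of~\eqref{eq:inv} exists.
The same question can be asked for longer execution delays.

\begin{thebibliography}{9}

\bibitem{HBG}
C.-H. Hsieh, B. R. Barmish, and J. A. Gubner, ``On Positive Solutions of a
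Delay Equation Arising When Trading in Financial Markets,''
arXiv:1901.02480, 2019.

\bibitem{HBG2}
C.-H. Hsieh, B. R. Barmish, and J. A. Gubner, ``The Impact of Execution
Delay on Kelly-Based Stock Trading: High-Frequency Versus Buy and Hold,''
arXiv:1907.08771, 2019.

\bibitem{PWW}
Y. Pei, Y. Wang, and Y. Wang, ``Positivity Problem of Three-Term Recurrence
Sequences,'' arXiv:2301.02054, 2023.

\bibitem{EZ}
L. H. Erbe and B. G. Zhang, ``Oscillation of Discrete Analogues of Delay
Equations,'' \emph{Differential and Integral Equations}, vol.~2,
pp.~300--309, 1989.

\bibitem{GL}
I. Gy\H{o}ri and G. Ladas, \emph{Oscillation Theory of Delay Differential
Equations: With Applications}, Clarendon Press, Oxford, 1991.

\bibitem{HHH}
V. Halava, T. Harju, and M. Hirvensalo, ``Positivity of Second Order Linear
Recurrent Sequences,'' \emph{Discrete Applied Mathematics}, vol.~154,
pp.~447--451, 2006.

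\end{thebibliography}

\end{document}
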